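# Where the repair ends: A sharp threshold for modified probabilistically robust learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bungert et al. modified probabilistically robust learning (PRL) to exclude pathological points, which are misclassified although nearly all of their perturbations are classified correctly. They proved that the modification succeeds at tolerance $p=0$. We determine how far this guarantee extends. For uniform noise on $\ell^2$ or $\ell^\infty$ balls in $\mathbb R^d$, $d\ge2$, it holds exactly when $p\le p_c$, where $p_c$ is explicit and exponentially small in $d$. Up to $p_c$, the modified and original models have the same optimal value, and the class of all Borel classifiers is learnable at a rate that we determine up to constants. Above $p_c$, there are smooth data for which every minimizer is pathological, and distribution-free learning is impossible. Redesigning the noise on these balls gains at most a factor four. For fixed $p$ and large $d$, almost half of the data can be pathological, whatever the norm. The same threshold governs training with the logistic loss.

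## 1. Introduction

Classifiers trained by risk minimization can often be fooled by small perturbations, while adversarial training pays for its robustness with accuracy. Probabilistically robust learning, due to Robey et al. [14], is a compromise that tolerates errors on a fraction $p$ of the perturbations of each data point.

Bungert, García Trillos, Jacobs, McKenzie, Nikolić and Wang [4] noticed that the PRL loss ignores the data point itself. They modified it so that it becomes the standard risk plus a nonlocal perimeter, and proved that the resulting minimizers have no pathological points when $p=0$ [4, Appendix A]. Such points persisted in their experiments with $p\ge0.01$, which they ascribed to Monte Carlo evaluation of the loss [4, Section 6.2]. We show that the guarantee itself ends long before these values of $p$, and we find the exact place.

### 1.1. The original and the modified model

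Let $K\subset\mathbb R^d$ be the open unit ball of a norm. We scale the adversarial budget to one and write $B(x)=x+K$ and $v(E)=|E|/|K|$. Each point $x$ carries a noise distribution $\mathfrak m_x$ on $B(x)$. The noise is *uniform* if $\mathfrak m_x(E)=v(E\cap B(x))$.

The data follow a probability measure $\mu$ on $\mathbb R^d\times\{0,1\}$, and $\rho_y=\mu(\cdot\times\{y\})$. A classifier is a Borel set $A$. It misclassifies the fraction $t_A(x,y)$ of the perturbations of $(x,y)$, where
$$t_A(x,0)=\mathfrak m_x(A),\qquad t_A(x,1)=\mathfrak m_x(A^c).$$
The original and the modified risk (see [4, Proposition 2]) are
$$\mathrm R(A)=\mathbb E_\mu\,\Psi(t_A(x,y)),\qquad \mathrm{ProbR}(A)=\mathbb E_\mu\max\big\{\mathbf 1_{\mathbf 1_A(x)\ne y},\,\Psi(t_A(x,y))\big\}.$$

**Assumption 1.** The function $\Psi:[0,1]\to[0,1]$ is continuous, concave and non-decreasing, with $\Psi(0)=0$ and $\Psi(1)=1$. Its *tolerance* is $s=\min\{t:\Psi(t)=1\}$.

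The main example is the conditional value at risk (CVaR) model $\Psi_p(t)=\min\{t/p,1\}$ with $0<p\le1$, for which $s=p$. Both risks attain their minima [4, Theorems 1 and 2].

### 1.2. Pathological points

A point $(x,y)$ is *pathological* for $A$ if $\mathbf 1_A(x)\ne y$ and $t_A(x,y)<s$. We call $A$ pathological if these points have positive mass. Since
$$\mathrm{ProbR}(A)-\mathrm R(A)=\mathbb E_\mu\big[\mathbf 1_{\mathbf 1_A(x)\neq y}\big(1-\Psi(t_A(x,y))\big)\big],\tag{1}$$
this happens exactly when $\mathrm{ProbR}(A)>\mathrm R(A)$. The difference (1) is also a lower bound for the mass of the pathological points.

Define
$$p_c(K)=\tfrac12\min_{\|z\|\le1}v\big(K\cap(K+z)\big).$$
For the cube, $p_c=2^{-d-1}$. For the Euclidean ball, $p_c$ equals
$$p_*=v(\{z\in K:z_1>1/2\})\le\tfrac12(\sqrt3/2)^d.$$
The inequality holds because $K\cap(K+e_1)$ lies in a ball of radius $\sqrt3/2$.

### 1.3. Informal statements of main results

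**Informal Theorem 1** (Sharp threshold). *For uniform noise on Euclidean balls or cubes, each of the following holds for all data if and only if $s\le p_c$: the modified model has no pathological minimizers; the two models have equal optimal values; the modified model is learnable at a distribution-free rate.*

Thus the modification is guaranteed to work only in the range where it does not change the optimal value.

**Informal Theorem 2** (Other noise and other norms). *Changing the noise on these balls raises the threshold by at most a factor four. Uniform noise on any other norm ball has threshold at most $3p_*$. In the CVaR model, the mass of pathological points can approach $\frac12(1-3p_*/p)$, and it never exceeds $\frac12$.*

For $d=784$, the dimension of MNIST, one has $3p_*<10^{-48}$.

**Informal Theorem 3** (Learning rates). *Over all Borel classifiers and all data on $[0,L]^d$, the minimax excess risk of the original CVaR model has order $\min\{1,(L^dp^{-\alpha}/n)^{1/2}\}$. Here $\alpha=\frac{d-1}{d+1}$ for Euclidean balls and $\alpha=\frac{d-1}d$ for cubes. The modified model has the same rate for $p\le p_c$ and no rate for $p>p_c$.*

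### 1.4. Related work

The closest result is that of [4, Appendix A], which concerns the limiting function $\Psi_0=\mathbf 1_{t>0}$. We know of no extension to positive tolerance. Morris and Murray [12] study the modified model in a different regime, that of a vanishing adversarial budget.

Zhang and Sun [16] use the overlap of perturbation sets to deduce deterministic robustness from probabilistic robustness, and a related volume comparison appears in [1]. That observation is the first step of our Lemma 1. The example in Theorem 3 is akin to the shrinking of bounded decision regions under randomized smoothing [10].

Raman, Subedi and Tewari [13] prove that VC classes are learnable under Lipschitz losses such as $\Psi_p$, with a bound of order $p^{-2}$ times the VC dimension, up to logarithms. They also show that finite VC dimension is not always necessary. Optimal rates for VC classes under the adversarial loss are obtained in [7]. These bounds do not apply to the class of all Borel sets.

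### 1.5. Outline

Section 2 proves the sharp threshold. Section 3 treats other noise distributions and norms, Section 4 determines the learning rates, and Section 5 treats real-valued classifiers.

## 2. The critical tolerance

### 2.1. Preliminaries and statement

Assumption 1 and the following assumption are in force throughout.

**Assumption 2.** Each $\mathfrak m_x$ has the same null sets as Lebesgue measure restricted to $B(x)$, and $x\mapsto\mathfrak m_x$ is continuous in total variation.

This includes all additive noise with a positive density on $K$. By concavity, $\Psi(t)\ge t$, and $\Psi$ is strictly increasing on $[0,s]$.

A learning rule maps $n$ independent samples from $\mu$ to a set $\hat A$, with $\mathbf 1_{\hat A}(x)$ jointly measurable in the sample and $x$. For compact $\Omega\subset\mathbb R^d$, let
$$\mathrm E_n(\Omega)=\inf_{\hat A}\ \sup_{\mu\in\mathcal P(\Omega\times\{0,1\})}\big(\mathbb E\,\mathrm R(\hat A)-\min\mathrm R\big).$$
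Define $\mathrm{ProbE}_n(\Omega)$ in the same way, with $\mathrm{ProbR}$ in place of $\mathrm R$. We call $\mu$ *smooth* if $\rho_0$ and $\rho_1$ have densities in $C_c^\infty(\mathbb R^d)$.

**Theorem 1.** *Let $d\ge2$, let $K$ be the Euclidean ball or the cube, and let the noise be uniform. The following are equivalent.*

- (a) *$s\le p_c(K)$.*
- (b) *For every $\mu$, $\min\mathrm{ProbR}=\min\mathrm R$.*
- (c) *For every $\mu$, no minimizer of $\mathrm{ProbR}$ is pathological.*
- (d) *For every smooth $\mu$, some minimizer of $\mathrm{ProbR}$ is not pathological.*
- (e) *For every compact $\Omega$, $\mathrm{ProbE}_n(\Omega)\to0$ as $n\to\infty$.*

### 2.2. Repairing a classifier below the threshold

Given $A$, define the open sets $G_y=\{x:t_A(x,y)<s\}$ and put
$$A^\sharp=(A\cup G_1)\setminus G_0.$$
The map $A\mapsto A^\sharp$ preserves inclusions and does not depend on $\mu$.

**Lemma 1.** *Let the noise be uniform on any norm ball, and let $s\le p_c(K)$. For all $A$ and $(x,y)$,*
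$$\max\big\{\mathbf 1_{\mathbf 1_{A^\sharp}(x)\ne y},\Psi(t_{A^\sharp}(x,y))\big\}\le\Psi(t_A(x,y)).\tag{2}$$
*Consequently $\min\mathrm{ProbR}=\min\mathrm R$ for every $\mu$, and $\mathrm{ProbE}_n=\mathrm E_n$.*

*Proof.* If $x\in G_0$ and $x'\in G_1$, then
$$v(B(x)\cap B(x'))\le\mathfrak m_x(A)+\mathfrak m_{x'}(A^c)<2p_c,$$
so $\|x-x'\|>1$. Hence, for $x\in G_y$, the ball $B(x)$ misses $G_{1-y}$. Inside this ball, the passage from $A$ to $A^\sharp$ only changes labels to $y$, and it gives $x$ the label $y$. This proves (2) on $G_y$. Outside $G_y$, the right side of (2) equals one.

The consequences follow from $\mathrm{ProbR}(A^\sharp)\le\mathrm R(A)\le\mathrm{ProbR}(A)$. ∎

### 2.3. Forcing pathological points above the threshold

Consider a list $(c_1,y_1),\dots,(c_k,y_k)$ of labeled points, with $c_i\ne c_j$ whenever $y_i\ne y_j$. We paint the balls in this order and never repaint. Thus step $j$ gives the color $y_j$ to
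$$D_j=B(c_j)\setminus\bigcup_{i<j}B(c_i).$$
Let $A^*$ be the set painted with color 1, and let $t_j=t_{A^*}(c_j,y_j)$. So $t_j$ is the $\mathfrak m_{c_j}$-measure of the part of $B(c_j)$ that had already received the other color.

**Definition.** The list is a *trap* if $t_j<s$ for all $j$, the last label is $y_k=0$, and every neighborhood of $c_k$ meets $A^*$ in a set of positive volume.

**Lemma 2.** *If a trap exists, there is a smooth $\mu$ for which every minimizer of $\mathrm{ProbR}$ is pathological.*

*Proof.* **Step 1: Rapidly decreasing weights enforce the painting.** For $0<\lambda<1$, let
$$F_\lambda(A)=\sum_{j=1}^k\lambda^j\Psi(t_A(c_j,y_j)).$$
Suppose that $\lambda\to0$ and
$$F_\lambda(A_\lambda)\le\inf F_\lambda+2\lambda^{k+1}.\tag{3}$$
We show by induction on $j$ that $|(A_\lambda\triangle A^*)\cap D_j|\to0$.

Let $A'$ be obtained from $A_\lambda$ by giving all of $D_j$ the label $y_j$. Put
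$$t'=t_{A'}(c_j,y_j),\qquad e=\mathfrak m_{c_j}\big((A_\lambda\triangle A^*)\cap D_j\big),$$
so that $t_{A_\lambda}(c_j,y_j)=t'+e$. The induction hypothesis gives $t'\to t_j$.

The relabeling leaves the terms $i<j$ of $F_\lambda$ unchanged, because $D_j$ misses the earlier balls. It changes each term $i>j$ by at most $\lambda^i$. Hence (3) gives
$$\Psi(t'+e)-\Psi(t')\le(k+2)\lambda.$$
Since $t_j<s$ and $\Psi$ is strictly increasing on $[0,s]$, it follows that $e\to0$. Assumption 2 turns this into convergence in volume, completing the induction.

**Step 2: Near-minimizers are trapped.** Choose an open Euclidean ball $V$ around $c_k$ such that
$$|\mathfrak m_x(A)-\mathfrak m_{c_k}(A)|\le(s-t_k)/2\qquad\text{for all }x\in V\text{ and all }A.$$
By Step 1, we can fix $\lambda$ so small that every set $A$ satisfying (3) has $|A\cap V|>0$ and $\mathfrak m_{c_k}(A)<(s+t_k)/2$. For such a set, every point $(x,0)$ with $x\in A\cap V$ is pathological.

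**Step 3: Smoothing the data.** Let $\nu$ be a smooth probability density that is positive exactly on $V$. Let $\nu_j$ be smooth probability densities supported within distance $r$ of $c_j$. With a normalizing constant $Z$, set
$$\mu=Z^{-1}\Big(\sum_{j=1}^k\lambda^j\,\nu_j\otimes\delta_{y_j}+\lambda^{k+1}\,\nu\otimes\delta_0\Big).$$
For small $r$, supports of $\nu_j$ with different labels are disjoint. Let $\tilde A$ be obtained from $A$ by giving each $\operatorname{supp}\nu_j$ the label $y_j$. By Assumption 2 and the uniform continuity of $\Psi$,
$$Z\,\mathrm{ProbR}(A)\ge F_\lambda(A)-o(1),\qquad Z\,\mathrm{ProbR}(\tilde A)\le F_\lambda(A)+\lambda^{k+1}+o(1)$$
as $r\to0$, uniformly in $A$. For small $r$, every minimizer of $\mathrm{ProbR}$ therefore satisfies (3). It is pathological by Step 2. ∎

When $s>2p_c$, two balls with overlap $2p_c$ already form a trap. To reach $p_c$, we must divide this overlap evenly between the two colors, while the last center still touches the wrong color.

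**Proposition 1.** *In the setting of Theorem 1, a trap exists whenever $s>p_c(K)$.*

*Proof for the cube.* For small $\eta>0$, use the following list.

| $j$ | $y_j$ | $B(c_j)$ | $t_j$ |
|---|---|---|---|
| 1 | 1 | $(1,3)\times(0,2)^{d-1}$ | $0$ |
| 2 | 0 | $(\eta,2+\eta)\times(-\frac32,\frac12)\times(-1,1)^{d-2}$ | $(1+\eta)p_c$ |
| 3 | 1 | $(0,2)^d$ | $(1-\eta)p_c$ |
| 4 | 0 | $(-1,1)^d$ | $(1+\eta)p_c$ |

To check the last column, put $P=(0,\frac12)\times(0,1)^{d-2}$. The wrongly colored parts of the second, third and fourth cube are, respectively, $(1,2+\eta)\times P$, $(\eta,1]\times P$, and $(0,1)^d\setminus((\eta,1]\times P)$. Finally, $c_4=0$ and $(0,\eta)^d\subset A^*$. ∎

*Proof for the Euclidean ball.* Put $a=-e_1/2$, $b=e_1/2$ and $\Lambda=B(a)\cap B(b)$, so that $v(\Lambda)=2p_*$. Choose $0<\eta<1/2$ with
$$v(\{z\in K:z_1>\tfrac12-\eta\})<s,\qquad p_*+(1+\eta)^d-1<s.\tag{4}$$

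**Stage 1: Painting around $\Lambda$.** The set
$$\Gamma=\{a+2u:|u|=1,\ u_1\ge1/2\}$$
is compact and connected, and it lies in $\{z_1\ge1/2\}$. Choose an $\eta$-dense finite sequence $c^1,c^2,\dots$ in $\Gamma$ with $c^1=\frac32e_1$ and $|c^{i+1}-c^i|\le\eta$. Write $\bar c$ for the reflection of $c$ in $\{z_1=0\}$. Begin the list with
$$(c^1,1),\ (\bar c^1,0),\ (c^2,1),\ (\bar c^2,0),\ \dots$$

We use the identity $|z-\bar c|^2=|z-c|^2+4z_1(c\cdot e_1)$. If $z\in B(\bar c^i)$ and $z_1\ge0$, then $z\in B(c^i)$. If $z\in B(c^i)$ and $z_1\le-\eta$, then $i\ge2$ and $|z-\bar c^i|^2<1-2\eta<(1-\eta)^2$, so $z\in B(\bar c^{i-1})$. In both cases $z$ was painted earlier.

Thus this stage uses color 0 only in $\{z_1<0\}$ and color 1 only in $\{z_1>-\eta\}$. By (4), all its balls have $t_j<s$.

The balls $B(c^i)$ miss $B(a)$, and the balls $B(\bar c^i)$ miss $B(b)$. In particular, $\Lambda$ remains unpainted. Moreover, suppose that $z=a+ru\in B(b)$ with $|u|=1$ and $r>1+\eta$. Then $r<2$ and $u_1>r/2$, so $a+2u\in\Gamma$. This point has distance $2-r<1-\eta$ from $z$, so $z$ lies in some $B(c^i)$. Hence
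$$\text{all of }B(b)\cap\{|z-a|>1+\eta\}\text{ has color }1.\tag{5}$$

**Stage 2: Painting half of $\Lambda$.** Let $W$ be the union of the balls $B(a+\kappa\theta)$, where $\kappa>1$ and $\theta\perp e_1$ is a unit vector. We claim that $v(W\cap\Lambda)>p_*$.

Write $z=a+\tau e_1+r\theta$ with $0\le r<\sqrt3/2$. Then $z\in\Lambda$ means
$$1-\sqrt{1-r^2}<\tau<\sqrt{1-r^2}.$$
Such a point belongs to $W$ if $\tau<\sqrt{2r-r^2}$. The condition $\tau<1/2$ selects exactly half of $\Lambda$. It therefore suffices to show that
$$\int_0^{\sqrt3/2}g(r)\,r^{d-2}\,dr>0,\qquad g(r)=\min\big\{\sqrt{2r-r^2},\sqrt{1-r^2}\big\}-\tfrac12.$$
We have $g\ge-\frac12$ on $[0,\frac17]$ and $g\ge0$ on $[\frac17,\frac{\sqrt3}2]$. On $[\frac14,\frac34]$ we have $g\ge\frac{\sqrt7}4-\frac12>\frac17$. The integral thus exceeds $4^{2-d}(\frac1{14}-\frac1{14})=0$, which proves the claim.

Choose finitely many of these balls that cover a part of $\Lambda$ of $v$-measure greater than $p_*$. Dilate their centers about $a$ by a common factor. At factor two the balls miss $\Lambda$, so at some factor in $(1,2)$ they cover measure exactly $p_*$. Append the resulting balls with label 0. Their centers lie in $\{z_1=-1/2\}$, so $t_j<s$ by (4). Their closures miss $a$.

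**Stage 3: Closing the trap.** Append $(b,1)$ and then $(a,0)$. By (5), color 0 occupies measure at most $p_*+(1+\eta)^d-1<s$ in $B(b)$. In $B(a)$, color 1 occupies precisely the part of $\Lambda$ left by Stage 2. This part has measure $p_*<s$ and contains all points of $\Lambda$ sufficiently close to $a$. Since $\Lambda$ is open and $a\in\overline\Lambda$, the list is a trap. ∎

### 2.4. Proof of Theorem 1

We need one more lemma, a version of the classical no-free-lunch argument [6, Chapter 7].

**Lemma 3.** *Let $\mu$ be supported in $\Omega\times\{0,1\}$, and suppose that $\rho_0$ and $\rho_1$ have no common atom. Then, for every $n$,*
$$\mathrm{ProbE}_n(\Omega)\ge\min\mathrm{ProbR}^\mu-\min\mathrm R^\mu,$$
*where the superscript indicates the data distribution.*

*Proof.* Let $A$ minimize $\mathrm R^\mu$, and let $\mu_M$ be the empirical measure of $M$ independent draws from $\mu$. Almost surely no location carries both labels. Correcting $A$ at these finitely many locations does not change $t_A$, so $\min\mathrm{ProbR}^{\mu_M}\le\mathrm R^{\mu_M}(A)$. The right side has expectation $\min\mathrm R^\mu$.

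Now run any learning rule on $n$ uniformly chosen indices from $\{1,\dots,M\}$, and test it on one more independent index. With probability at least $1-n/M$, the test index is new. Given this event, the test point has law $\mu$ and is independent of the training sample. Hence
$$\mathbb E\,\mathrm{ProbR}^{\mu_M}(\hat A)\ge(1-n/M)\min\mathrm{ProbR}^\mu.$$
The worst-case excess risk of the rule is at least its average excess risk over $\mu_M$. Let $M\to\infty$. ∎

*Proof of Theorem 1.* Lemma 1 gives (a)⇒(b). If the two minima agree and $A$ minimizes $\mathrm{ProbR}$, then $\mathrm{ProbR}(A)\le\mathrm R(A)$, so $A$ is not pathological by (1). This proves (b)⇒(c) and, together with Lemma 3, (e)⇒(d). Existence of minimizers gives (c)⇒(d). Proposition 1 and Lemma 2 give (d)⇒(a).

For (a)⇒(e), note that the functions $\Psi(t_A(\cdot,\cdot))$ are bounded and equicontinuous on $\Omega\times\{0,1\}$. For each $\delta>0$, finitely many of them therefore form a $\delta$-net in the uniform norm. Empirical risk minimization over this net shows that $\limsup_n\mathrm E_n(\Omega)\le\delta$. Thus $\mathrm E_n(\Omega)\to0$, and Lemma 1 concludes the proof. ∎

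## 3. Other noise distributions and other norms

The framework of [4] leaves the noise to the user and allows it to vary with $x$. This freedom can gain only a constant factor.

**Theorem 2.** *Let $d\ge2$, and assume one of the following:*

- (i) *$K$ is any norm ball, the noise is uniform, and $s>2p_c(K)$;*
- (ii) *$K$ is the cube, the noise satisfies Assumption 2, and $s>2p_c(K)$;*
- (iii) *$K$ is the Euclidean ball, the noise satisfies Assumption 2, and $s>4p_c(K)$.*

*Then statements (b)–(e) of Theorem 1 all fail.*

*Proof.* The proofs of (b)⇒(c)⇒(d) and (e)⇒(d) used only Assumptions 1 and 2. By Lemma 2, it suffices to find a trap.

In case (i), use $(z,1),(0,0)$, where $z$ attains the minimum defining $p_c$. In case (ii), some orthant has $\mathfrak m_0$-measure at most $2^{-d}$. Use the same list, with $z$ the vertex of $K$ in this orthant.

In case (iii), for a unit vector $e$, let
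$$C(x,e)=\{x+ru:r>0,\ |u|=1,\ u\cdot e\ge1/2\},\qquad f(x,e)=\mathfrak m_x(C(x,e)).$$
For every $x$, the average of $f(x,e)$ over $e$ equals $v(C(0,e_1)\cap K)$. This is at most $2p_*$, because $C(0,e_1)\cap K\subset K\cap(K+e_1)$. The average of $f(x,e)+f(x+e,-e)$ over $e$ and $x\in[0,L]^d$ is therefore at most $4p_*+O(1/L)$. Hence there are points $a$ and $b=a+e$ with
$$f(a,e)<s,\qquad f(b,-e)<s.$$

Consider the centers $c$ with $|c-a|=1$ and $(c-a)\cdot e=-1/2$. Their balls have two properties.

First, they cover $B(a)\setminus C(a,e)$ up to a null set. Indeed, if the angle between a unit vector $u$ and $e$ lies strictly between $60^\circ$ and $180^\circ$, then $u\cdot(c-a)>1/2$ for one of these centers. It follows that $a+ru\in B(c)$ for $0<r<1$.

Second, $B(c)\cap B(b)\subset C(b,-e)$. The vector $c-b$ has length $\sqrt3$ and makes an angle of $30^\circ$ with $-e$. If $b+ru\in B(c)$ with $|u|=1$ and $0<r<1$, then the angle $\phi$ between $u$ and $c-b$ satisfies
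$$\cos\phi>\frac{r^2+2}{2\sqrt3\,r}>\frac{\sqrt3}2.$$
So $u$ is within $60^\circ$ of $-e$.

Take finitely many of these balls such that the part of $B(a)$ they leave uncovered has $\mathfrak m_a$-measure less than $s$. List them with label 0, followed by $(b,1)$ and $(a,0)$. The two properties give $t_j<s$ throughout. Near $a$, the open cone with vertex $a$, axis $e$ and half-angle $30^\circ$ lies in $B(b)$ and misses every $B(c)$. It therefore has color 1, and the list is a trap. ∎

The pathological points produced by Lemma 2 may have little mass. Once $p$ is a large multiple of $p_*$, however, the failure is almost as large as possible.

**Theorem 3.** *Let the noise be uniform on any norm ball $K$, and put $q=1-\Psi(3p_*)$. For every $0<\delta<1/2$, there is a distribution on $3K\times\{0,1\}$ for which the pathological points of every minimizer of $\mathrm{ProbR}$ have mass at least $(\frac12-\delta)q$, and*
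$$\min\mathrm{ProbR}-\min\mathrm R\ge(\tfrac12-\delta)q.$$
*Moreover, $\mathrm{ProbE}_n(3\overline K)\ge q/2$ for every $n$.*

**Remark 1.** We have $q>0$ exactly when $s>3p_*$, and $q=(1-3p_*/p)_+$ for $\Psi_p$. None of the three quantities in the theorem can exceed $1/2$. Indeed, a constant classifier has risk at most $1/2$, and the rule that always predicts the first training label has expected risk at most $1/2$.

*Proof of Theorem 3.* Let $X$ be uniform on $K$. We first show that
$$\mathbb E\,\mathfrak m_X(K)=|K|^{-2}\iint\mathbf 1_K(x)\mathbf 1_K(z)\mathbf 1_K(x-z)\,dx\,dz\le3p_*.\tag{6}$$
By Riesz's rearrangement inequality [9, Theorem 3.7], the integral does not decrease when $K$ is replaced by the centered Euclidean ball of equal volume. By scaling, we may take this to be the unit ball.

The value for the unit ball is known as the clustering coefficient of a random geometric graph [5], and can be computed as follows. Each side of the triangle $0,x,z$ is the longest on a third of the domain of integration. For fixed $x$, the points $z$ for which $[0,x]$ is the longest side fill the volume $2p_*|K||x|^d$. The integral is thus $6p_*|K|\int_K|x|^d\,dx=3p_*|K|^2$, proving (6).

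Now take
$$\mu=\tfrac12\delta_{(0,1)}+(\tfrac12-\delta)\operatorname{Unif}(K)\otimes\delta_0+\delta\operatorname{Unif}(3K\setminus2K)\otimes\delta_0.$$
Given $A$, let $t=\mathfrak m_0(A^c)$, and let $t'$ be the average of $\mathfrak m_x(A)$ over $3K\setminus2K$. Since $\Psi(t)\ge t$,
$$\mathrm{ProbR}(A)\ge\tfrac12t+(\tfrac12-\delta)(1-t)+\delta t'=\tfrac12-\delta+\delta(t+t').$$
As $\mathrm{ProbR}(K)=\frac12-\delta$, every minimizer has $t=t'=0$. By continuity, $\mathfrak m_x(A)=0$ whenever $\|x\|=2$. The balls around these points cover $2K\setminus\overline K$, so $A\cap2K=K$ up to a null set.

Thus almost every point $(x,0)$ with $x\in K$ is misclassified and has $\mathfrak m_x(A)=\mathfrak m_x(K)$. By (1), Jensen's inequality and (6),
$$\mathrm{ProbR}(A)-\mathrm R(A)\ge(\tfrac12-\delta)\big(1-\mathbb E\,\Psi(\mathfrak m_X(K))\big)\ge(\tfrac12-\delta)q.$$
This proves the first two claims. The last follows from Lemma 3 on letting $\delta\to0$. ∎

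## 4. Sharp learning rates

We now make statement (e) of Theorem 1 quantitative. In this section, all constants depend only on $d$.

**Theorem 4.** *In the setting of Theorem 1, let $\Psi=\Psi_p$ with $0<p\le1$, and let $\Omega=[0,L]^d$ with $L\ge3$. Put $\alpha=\frac{d-1}{d+1}$ for the Euclidean ball and $\alpha=\frac{d-1}d$ for the cube. Then, for all $n\geq 1$,*
$$\mathrm E_n(\Omega)\asymp\min\Big\{1,\sqrt{\frac{L^d}{p^\alpha n}}\Big\}.$$
*If $p\le p_c(K)$, the same holds for $\mathrm{ProbE}_n(\Omega)$.*

The last assertion follows from Lemma 1. For the rest, put $\beta=(d-1)/2$ for the ball and $\beta=d-1$ for the cube, so that $\alpha=\beta/(\beta+1)$.

We use two classical entropy bounds for uniformly bounded, uniformly Lipschitz functions on a fixed cube in $\mathbb R^{d-1}$. For $0<h\le1$, they have an $h$-net in the uniform norm of size $\exp(Ch^{-(d-1)})$ [8]. The convex functions among them have one of size $\exp(Ch^{-(d-1)/2})$ [3].

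The following lemma is in the spirit of bounds for random points in convex position [2].

**Lemma 4.** *Fix a finite set $X\subset\Omega$, and let $\Pi$ be a Poisson process with intensity measure $v/p$. Let $J$ be the number of distinct sets $X\cap(S+K)$ with $S\subset\Pi$. Then $\mathbb E\log J\le CL^dp^{-\alpha}$.*

*Proof.* Partition $\mathbb R^d$ into cubes of Euclidean diameter $1/4$. There are at most $CL^d$ pairs $(Q,Q')$ of cubes such that $Q$ meets $\Omega$ and $Q'-Q$ meets $K$. Let $J(Q,Q')$ count the sets $X\cap Q\cap(S+K)$ with $S\subset\Pi\cap Q'$. Then $J\le\prod J(Q,Q')$. By Jensen's inequality, it suffices to show that
$$\mathbb EJ(Q,Q')\le\exp(Cp^{-\alpha}).\tag{7}$$

If $Q'-Q\subset K$, then $J(Q,Q')\le2$. Otherwise $Q'-Q$ contains a point of $\partial K$. Choose orthonormal coordinates $w=(w',w_d)$ whose positive last axis passes through this point. The set $K$ contains the Euclidean unit ball, and $Q'-Q\subset\{|w'|\le\frac12,\ w_d\ge\frac12\}$. By convexity, there is a $C$-Lipschitz function $g$ on $\mathbb R^{d-1}$ such that
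$$w\in K\iff w_d<g(w')\qquad\text{for }w\in Q'-Q.$$
For the ball, take $g$ to be a fixed smooth, compactly supported extension of $\sqrt{1-|w'|^2}$ from $\{|w'|\le\frac12\}$. Then $g+C|\cdot|^2$ is convex.

Each set counted by $J(Q,Q')$ is produced by an inclusion-minimal $S$. By minimality, every $z\in S$ has a point $x(z)\in X\cap Q$ with $B(x(z))\cap S=\{z\}$. For nonempty $S$, define
$$f(w')=\max_{z\in S}\big[z_d-g(z'-x(z)')+g(w'-x(z)')\big].$$
For distinct $z,\tilde z\in S$, we have
$$z_d-g(z'-x(z)')<x(z)_d\le\tilde z_d-g(\tilde z'-x(z)').$$
Hence $f(\tilde z')=\tilde z_d$, so $S$ lies on the graph of $f$.

The function $f$ is $C$-Lipschitz, and its graph meets $Q'$. For the ball, $f+C|\cdot|^2$ is also convex. The entropy bounds therefore give $\exp(Ch^{-\beta})$ deterministic subsets of $Q'$, each of volume at most $Ch$, such that every minimal $S$ lies in one of them.

A Poisson variable $N$ satisfies $\mathbb E\,2^N=\exp(\mathbb EN)$. Counting all subsets of $\Pi$ within each of these sets, we obtain
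$$\mathbb EJ(Q,Q')\le\exp(Ch^{-\beta}+Ch/p).$$
The choice $h=p^{1/(\beta+1)}$ proves (7). ∎

*Proof of Theorem 4.* **Upper bound.** Minimize the empirical risk over arbitrarily fine finite nets, as in the proof of Theorem 1. Symmetrize and separate the two labels. This bounds $\mathrm E_n(\Omega)$ by $4/n$ times the supremum, over lists of at most $n$ points $x_i\in\Omega$, of
$$\mathcal R=\mathbb E_\sigma\sup_A\sum_i\sigma_i\Psi_p(\mathfrak m_{x_i}(A)),$$
where the $\sigma_i$ are independent random signs. See [11] for symmetrization and for the two standard inequalities used next.

We have $\Psi_p(t)=\varphi(1-e^{-t/p})$, where $\varphi(u)=\min\{-\log(1-u),1\}$ is $3$-Lipschitz. Moreover,
$$1-e^{-\mathfrak m_x(A)/p}=\mathbb P\big(x\in(\Pi\cap A)+K\big).$$
The contraction inequality removes $\varphi$ at the cost of its Lipschitz constant. Massart's lemma bounds the expected maximum of signed sums over $J$ vectors in $\{0,1\}^n$ by $\sqrt{2n\log J}$. Together with Lemma 4, they give
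$$\mathcal R\le3\,\mathbb E_\Pi\mathbb E_\sigma\max_{S\subset\Pi}\sum_i\sigma_i\mathbf 1_{S+K}(x_i)\le3\sqrt{2n\,\mathbb E\log J}\le C\sqrt{nL^dp^{-\alpha}}.$$

**Lower bound.** We first construct $N\ge cL^dp^{-\alpha}$ pairs $a_j,b_j\in\Omega$ such that
$$B(a_i)\cap B(b_j)=\emptyset\quad(i\ne j),\qquad v(B(a_j)\cap B(b_j))=t\in[cp,p].\tag{8}$$
Let $h=c_0p^{1/(\beta+1)}$ with $c_0$ small.

For the ball, take $a=(\xi,0)$ and $b=(\xi,2-h)$, where $\xi\in2\sqrt h\,\mathbb Z^{d-1}\cap[0,1]^{d-1}$. For $i\ne j$, we have $|a_i-b_j|^2\ge4h+(2-h)^2>4$.

For the cube, take $b=a+(2-h)(1,\dots,1)$, where $a$ ranges over a largest subset of $h\mathbb Z^d\cap[0,1]^d$ with constant coordinate sum. For $i\ne j$, some coordinate of $a_j-a_i$ is at least $h$, so $\|b_j-a_i\|_\infty\ge2$.

In both cases there are at least $ch^{-\beta}$ pairs in $[0,3]^d$, and $t\asymp h^{\beta+1}$. The translates by $5\mathbb Z^d$ that fit in $\Omega$ give (8).

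We finish with Assouad's method [15]. Let $\tau=\frac14\min\{1,\sqrt{N/n}\}$. For $\sigma\in\{\pm1\}^N$, let $\mu_\sigma$ give mass $(1+\tau\sigma_j)/(2N)$ to $(a_j,0)$ and mass $(1-\tau\sigma_j)/(2N)$ to $(b_j,1)$. If $A$ contains the fraction $u_j$ of $B(a_j)\cap B(b_j)$, then
$$\mathrm R(A)\ge\frac t{2pN}\sum_j\big(1+\tau\sigma_j(2u_j-1)\big).$$
By (8), equality can be attained for every $u\in\{0,1\}^N$. Hence
$$\mathrm R(A)-\min\mathrm R\ge\frac{t\tau}{2pN}\sum_j\big(1+\sigma_j(2u_j-1)\big).$$
If $\sigma$ and $\sigma'$ differ in one sign, then $\mathrm{KL}(\mu_\sigma\|\mu_{\sigma'})=\frac\tau N\log\frac{1+\tau}{1-\tau}\le4\tau^2/N$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. For uniformly random $\sigma$ and any learning rule, each summand in the last display thus has expectation at least $1/2$. Therefore $\mathrm E_n(\Omega)\ge t\tau/(4p)$, as required. ∎

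## 5. General losses and the conditional value at risk

In practice one trains real-valued classifiers. Let $\ell:\mathbb R\to(0,\infty)$ be continuous and strictly decreasing, with $\ell(+\infty)=0$. The logistic loss is an example. For bounded Borel $h$ and $\tilde y=2y-1$, the original objective and the modified objective of [4, Section 5] are
$$\mathrm S(h)=\mathbb E_\mu\operatorname{CVaR}_p(\ell(\tilde yh);\mathfrak m_x),\qquad \mathrm{ProbS}(h)=\mathbb E_\mu\max\big\{\ell(\tilde yh(x)),\operatorname{CVaR}_p(\ell(\tilde yh);\mathfrak m_x)\big\}.$$
For bounded $f\ge0$ and $0<p\le1$, we use the standard representation
$$\operatorname{CVaR}_p(f;\mathfrak m)=\inf_{a\in\mathbb R}\Big(a+\frac1p\int_a^\infty\mathfrak m(f>\tau)\,d\tau\Big)=\int_0^\infty\Psi_p(\mathfrak m(f>\tau))\,d\tau.\tag{9}$$

**Theorem 5.** *Consider the setting of Theorem 1 with $\Psi=\Psi_p$.*

- (i) *If $p\le p_c$, then $\inf\mathrm{ProbS}=\inf\mathrm S$ for every $\mu$.*
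- (ii) *If $p>p_c$, there are $\mu$ and $\delta>0$ such that, whenever $\mathrm{ProbS}(h)\le\inf\mathrm{ProbS}+\delta$, the pathological points of $\{h>0\}$ have mass at least $\delta$.*

*Proof.* (i) Put $A_\theta=\{h>\theta\}$ and $h^\sharp(x)=\sup\{\theta\in\mathbb Q:x\in A_\theta^\sharp\}$. The repair preserves inclusions and fixes $\emptyset$ and $\mathbb R^d$. Hence $h^\sharp$ is bounded, and
$$\{h^\sharp>\theta\}\subset A_\theta^\sharp\subset\{h^\sharp\ge\theta\}\qquad(\theta\in\mathbb R).$$
Integrate (2) for the sets $A_\theta$ against the atomless measure $|d\ell(\tilde y\theta)|$. By (9), the right side becomes $\operatorname{CVaR}_p(\ell(\tilde yh);\mathfrak m_x)$. The two entries of the maximum integrate to $\ell(\tilde yh^\sharp(x))$ and $\operatorname{CVaR}_p(\ell(\tilde yh^\sharp);\mathfrak m_x)$. Thus $\mathrm{ProbS}(h^\sharp)\le\mathrm S(h)\le\mathrm{ProbS}(h)$.

(ii) Take a trap from Proposition 1, and define $\mu$ as in Lemma 2, but with $\nu_j=\delta_{c_j}$. Suppose that $h_\lambda$ minimizes $Z\,\mathrm{ProbS}$ up to an error $\lambda^{k+1}$. We show by induction on $j$ that $\tilde y_jh_\lambda\to+\infty$ in measure on $D_j$ as $\lambda\to0$.

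Otherwise there are $M$ and $\eta>0$ such that $\mathfrak m_{c_j}(D_j\cap\{\tilde y_jh_\lambda\le M\})\ge\eta$ along a subsequence. Fix $T>|M|$, and let $h'$ equal $\tilde y_jT$ on $D_j$ and $h_\lambda$ elsewhere. Then change its values at the finitely many centers, so that CVaR attains the maximum in each of their losses.

Passing to $h'$ does not increase the losses with index $i<j$. It increases each later loss by at most $\ell(-T)$. Near-minimality therefore implies $\limsup\Delta_\lambda\le0$, where
$$\Delta_\lambda=\operatorname{CVaR}_p(\ell(\tilde y_jh_\lambda);\mathfrak m_{c_j})-\operatorname{CVaR}_p(\ell(\tilde y_jh');\mathfrak m_{c_j}).$$
By the induction hypothesis, $\mathfrak m_{c_j}(\{\ell(\tilde y_jh_\lambda)>\tau\}\setminus D_j)\to t_j$ for $0<\tau<\ell(M)$. So (9) and Fatou's lemma give
$$\liminf\Delta_\lambda\ge-\ell(T)+\big(\ell(M)-\ell(T)\big)\big(\Psi_p(t_j+\eta)-\Psi_p(t_j)\big).$$
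Since $t_j<p$, this is positive for large $T$, a contradiction.

Hence $\{h_\lambda>0\}$ converges to $A^*$ in measure on the painted region. As in Step 2 of Lemma 2, for some fixed small $\lambda$ the pathological points of every such near-minimizer have mass at least $\lambda^{k+1}\nu(A^*)/(2Z)$. Take this number as $\delta$. ∎

## 6. Discussion and Conclusion

For the two standard perturbation models, the guarantee of [4] against pathological points extends from $p=0$ to exactly $p\le p_c$. In this range, a data-independent repair turns every minimizer of the original model into a minimizer of the modified one. Beyond it, the guarantee fails, and the modified model also loses the distribution-free learnability that the original model retains.

Our results also clarify the role of sampling. For the 0-1 loss, evaluating CVaR on $M$ random perturbations replaces $\Psi_p$, in expectation, by its Bernstein polynomial of degree $M$. This polynomial satisfies Assumption 1 with $s=1$. Sampling can thus create pathological points when $p\le p_c$, in agreement with the suggestion in [4]. When $p>p_c$, exact evaluation does not exclude them either.

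These are worst-case statements over unrestricted binary classifiers, and they do not identify the cause of the pathological points in any particular trained network. For uniform noise on a general norm ball, our results place the threshold between $p_c(K)$ and $2p_c(K)$, and we leave its exact value open.
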